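\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bj}{\boldsymbol j}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\bh}{\boldsymbol h}
\newcommand{\X}{\mathbf X}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\unsat}{unsat}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\wal}{wal}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{The Approximation Threshold for Low-Discrepancy\\ Subset Selection in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subset selection builds a quasi--Monte Carlo design by choosing, from a given population, the $m$ points of smallest discrepancy. Kirk recently proved that this problem is NP--hard for kernel discrepancies, using a kernel that is constructed from the instance. We prove that it is NP--hard for each of the classical star, extreme, periodic and symmetric $L_2$ discrepancies, in every fixed dimension $d\ge2$. Moreover, it is NP--hard to approximate the optimum within a factor $c(\log m)^{(d-1)/2}$. This order is best possible: a randomized polynomial-time algorithm achieves the factor $C(\log m)^{(d-1)/2}$.
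\end{abstract}

\section{Introduction}

Quasi--Monte Carlo (QMC) methods estimate an integral over $[0,1]^d$ by an average over a finite design, and the error is controlled by the discrepancy of that design. Good designs traditionally come from algebra \cite{DP,Nie}, but they are now also produced by optimization. Kernel discrepancies \cite{Hic} are attractive objectives for this purpose because they are cheap to evaluate.

\begin{definition}[Kernel Discrepancy]
Let $k$ be a continuous positive semidefinite kernel on $[0,1]^d$. For a finite signed measure $\mu$, put $\|\mu\|_k^2:=\iint k\,\mathrm d\mu\,\mathrm d\mu$. With $\lambda$ denoting Lebesgue measure, the discrepancy of an $m$-point set $P_m\subset[0,1]^d$ is
\[
D_2^k(P_m):=\frac1m\|\mu_{P_m}\|_k,\qquad \mu_{P_m}:=\sum_{\X\in P_m}\delta_{\X}-m\lambda .
\]
\end{definition}

The classical $L_2$ discrepancies lie between the two given by the kernels
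\[
k_{\mathrm{ext}}(\bx,\by)=\prod_{i=1}^d\big(\min(x_i,y_i)-x_iy_i\big),\qquad
k_*(\bx,\by)=\prod_{i=1}^d\big(2-\max(x_i,y_i)\big).
\]

\begin{definition}[Kernel of $L_2$ Type]
A continuous kernel $k$ is \emph{of $L_2$ type} if $k-c\,k_{\mathrm{ext}}$ and $Ck_*-k$ are positive semidefinite for some $c,C>0$.
\end{definition}

By Aronszajn's inclusion theorem \cite{Aro}, a product kernel is of $L_2$ type when the reproducing kernel Hilbert space (RKHS) of each factor lies between $H_0^1[0,1]$ and $H^1[0,1]$. The following are examples.
\begin{center}
\begin{tabular}{lll}
\hline
Discrepancy & Factor of the kernel & RKHS: $f\in H^1[0,1]$ with\\
\hline
star & $1-\max(x,y)$ & $f(1)=0$\\
extreme & $\min(x,y)-xy$ & $f(0)=f(1)=0$\\
periodic & $\frac12-|x-y|+(x-y)^2$ & $f(0)=f(1)$\\
symmetric & $(1-2|x-y|)/4$ & $f(0)=-f(1)$\\
weighted star & $1+\gamma(1-\max(x,y))$, $\gamma>0$ & no condition\\
centered & $1+\frac12(|x-\frac12|+|y-\frac12|-|x-y|)$ & no condition\\
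\hline
\end{tabular}
\end{center}

Throughout, $d$ and a kernel $k$ of $L_2$ type are fixed. The constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on them. We use two estimates for $\|\cdot\|_k$. For a dyadic interval, take the tent function that is $1$ at the midpoint, vanishes outside the interval, and is linear on each half. For a dyadic box $R$, let $\varphi_R$ be the product of the tents of its sides. Then
\begin{equation}\label{eq:sandwich}
\sum_{R\text{ dyadic}}\lambda(R)\Big(\int\varphi_R\,\mathrm d\mu\Big)^2
\ \lesssim\ \|\mu\|_k^2\ \lesssim\ \|\mu\|_*^2:=\int\mu([0,\by])^2\,\mathrm d(\lambda_1+\delta_1)^{\otimes d}(\by),
\end{equation}
where $\lambda_1$ is Lebesgue measure on $[0,1]$. The first estimate is Bessel's inequality. Indeed, the RKHS of $k_{\mathrm{ext}}$ has norm $\|\partial_1\cdots\partial_df\|_{L_2}$, and the $\varphi_R$ are orthogonal in it with squared norms $4^d/\lambda(R)$. The second holds because $\|\mu\|_*=\|\mu\|_{k_*}$, as one sees by expanding the square.

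\subsection{The Subset Selection Problem}

The input is a population $P_N=\{\X_i\}_{i=1}^N\subset[0,1]^d$ of distinct rational points and an integer $2\le m\le N$. The task is to find a subset attaining
\begin{equation}\label{eq:problem}
\OPT:=\min_{P_m\subset P_N,\ |P_m|=m}D_2^k(P_m).
\end{equation}

Cl\'ement, Doerr and Paquete \cite{CDP} introduced subset selection for the $L_\infty$ star discrepancy and proved it NP--hard when the dimension is part of the input. The corresponding question for kernel discrepancies was raised in \cite{Cle} and in \cite[Conjecture 5.1]{CCDK}. Kirk \cite[Theorem 1]{Kirk} proved that the decision version of \eqref{eq:problem} is NP--hard when the kernel is part of the input. His reduction stores a quadratic $0$--$1$ program in the values of a specially built kernel. It therefore leaves open the complexity of \eqref{eq:problem} for every kernel in the table above.

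Several neighboring problems are known to be hard. Joshi et al.\ \cite{JKPV} treat the kernel distance between a subset and the population itself. Emmerich \cite{Emm} treats exact minimization of the Riesz energy of a planar subset. Charikar, Newman and Nikolov \cite{CNN} prove inapproximability of combinatorial discrepancy for arbitrary set systems. We know of no earlier hardness result for \eqref{eq:problem} with a classical $L_2$ discrepancy.

\subsection{Our Contribution}

We determine the best polynomial-time approximation ratio for \eqref{eq:problem}, up to a constant factor, for all the kernels above and every fixed $d\ge2$. Section~\ref{sec:hard} contains the main result: a deterministic reduction shows that the ratio $c(\log m)^{(d-1)/2}$ is NP--hard to achieve. This strengthens Kirk's theorem from an instance-dependent kernel to a fixed classical one, and from exact optimization to approximation within an unbounded factor. Section~\ref{sec:alg} combines known rounding tools into an algorithm with ratio $C(\log m)^{(d-1)/2}$. Hence the order of the hardness factor cannot be increased unless $\mathrm{NP}=\mathrm{RP}$.

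\section{Classical $L_2$ Subset Selection is NP--Hard to Approximate}\label{sec:hard}

By Roth's theorem \cite{Roth}, no $m$-point set has $L_2$ discrepancy of smaller order than $(\log m)^{(d-1)/2}/m$. We show that it is hard to tell populations that contain a design of this optimal order from populations that force the logarithmic factor to be squared.

\begin{theorem}\label{thm:hard}
Fix $d\ge2$ and a kernel $k$ of $L_2$ type on $[0,1]^d$. There are constants $c,C>0$ such that, given $P_N$ and $m$, it is NP--hard under deterministic many-one reductions to distinguish between
\[
\OPT\le C\,\frac{(\log m)^{(d-1)/2}}{m}
\qquad\text{and}\qquad
\OPT\ge c\,\frac{(\log m)^{d-1}}{m}.
\]
This holds for instances in which $m$ exceeds any prescribed constant, $N\le Cm$, and all coordinates have $O(\log m)$ binary digits. In particular, deciding whether $\OPT\le\tau$ for a given $\tau$ is strongly NP--hard, and for some $c'>0$ it is NP--hard to approximate $\OPT$ within a factor $c'(\log m)^{(d-1)/2}$.
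\end{theorem}

The order $(\log m)^{d-1}$ is familiar from the lower bounds of Matou\v sek, Nikolov and Talwar \cite{MNT} for the combinatorial discrepancy of boxes. Our task is to make its appearance depend on an NP--hard question.

We encode a gap version of three-dimensional matching. Every point of the population has three labels, which are read from three different truncations of its digits. A subset that uses every label once has optimal discrepancy. Conversely, a spectral argument shows that a subset of small discrepancy uses almost every label once. The first statement requires the encoding to preserve the net property. Nested digit scrambles do so \cite{Owen}, and we therefore begin with a hard constraint system whose incidences are given by such scrambles.

\subsection{Constraint Systems on a Tree}

Let $B$ be a power of four and let $\F$ be the field with $B$ elements. A \emph{tree map} of $\F^t$ is a bijection $g$ such that, for every $j$, the first $j$ letters of $gv$ depend only on the first $j$ letters of $v$. Tree maps permute the prefixes of each length, and they form a group.

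A \emph{tree system} over an alphabet $\Sigma$ consists of tree maps $g_1,\dots,g_\Delta$ of $\F^t$, given as tables, and relations $R_{i,v}\subset\Sigma^2$ for $i\le\Delta$ and $v\in\F^t$. An assignment $a:\F^t\to\Sigma$ satisfies the constraint $(i,v)$ if $(a(v),a(g_iv))\in R_{i,v}$. For any system of constraints, $\unsat$ denotes the least fraction violated by an assignment.

\begin{lemma}\label{lem:pcp}
There are $\Delta$, $\Sigma$ and $\delta_0>0$ such that, for every sufficiently large fixed $B$, it is NP--hard to distinguish tree systems with $\unsat=0$ from those with $\unsat\ge\delta_0$.
\end{lemma}

We prove this by running Dinur's gap amplification \cite{Din} and keeping track of the graph; see \cite{DM} for PCPs with a different prescribed structure. We use the following facts from \cite{Din,HLW}.

\begin{itemize}
\item \emph{Expanders.} There are absolute $\Delta_0$ and $h_0>0$ such that every finite set carries a $\Delta_0$-regular multigraph with edge expansion at least $h_0$. Its directed edges split into $\Delta_0$ permutations. On $(\mathbb Z/q\mathbb Z)^2$, four fixed invertible affine maps with integer coefficients and their inverses define an $8$-regular graph whose nontrivial eigenvalues have modulus at most $5\sqrt2$ (Margulis, Gabber--Galil).

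\item \emph{Powering.} Fix $\Sigma$ and $\Lambda<\Delta'$. There is $\beta>0$ with the following property. Let $G$ be a $\Delta'$-regular constraint graph over $\Sigma$ with a loop at each vertex and nontrivial eigenvalues of modulus at most $\Lambda$. For each fixed even $L$, one can construct in polynomial time a system $G^L$ on the same vertices, with one constraint joining the ends of each walk of length $L$. Its alphabet depends only on $\Sigma,\Delta',L$. It is satisfiable if $G$ is, and $\unsat(G^L)\ge\beta\sqrt L\min(\unsat(G),1/L)$.

\item \emph{Assignment testers.} There are an absolute alphabet and $\epsilon_0>0$ such that every Boolean predicate has a system of binary constraints, on its input bits and auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment. If an input has relative Hamming distance at least $\zeta$ from all accepted inputs, then every extension violates at least a fraction $\epsilon_0\zeta$ of the constraints.
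\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:pcp}]
Put $\Delta=\Delta_0+1$. Identify $\F^t$ with $(\mathbb Z/q\mathbb Z)^2$, where $q=B^{t/2}$, by letting the $j$th letter record the $j$th least significant base-$\sqrt B$ digits of both coordinates. Invertible affine maps with integer coefficients are then tree maps.

Take the Cook--Levin tableau of a fixed machine for SAT, and store in each cell the $2\times3$ window anchored there. Validity of the tableau becomes a set of constraints between adjacent cells over a fixed alphabet. Embed it in a torus as above, using the two unit translations, and pad with identity maps and trivial constraints. We obtain a tree system of polynomial size that is satisfiable exactly when the formula is. Let $\Sigma$ contain this alphabet and that of the assignment testers; surplus letters are always read as a fixed legal letter.

One round of amplification has four steps, each preserving satisfiability.

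\emph{Step 1.} Add the four affine expander maps and the identity, with trivial constraints. The resulting undirected graph has degree $2\Delta+10$ and nontrivial eigenvalues of modulus at most $2\Delta+2+5\sqrt2$. This decreases $\unsat$ by an absolute factor.

\emph{Step 2.} Apply powering. A walk is specified by its start $v$ and a word $g$ of length $L$ in the maps and their inverses. Its constraint joins $v$ to $gv$, and $g$ is a tree map.

\emph{Step 3.} Fix a binary code of relative distance at least $1/2$ with a codeword for every letter of the new alphabet and for every binary relation on it. Take an assignment tester for the predicate that three blocks encode letters $a,a'$ and a relation containing $(a,a')$. Give every vertex a block of bits. For every $(v,g)$, install a copy of this one tester, with private auxiliary variables. Its first two blocks are those of $v$ and $gv$. Its third block is private, and its constraints read that block as the codeword of the relation at $(v,g)$, whatever values are assigned to it.

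Decode each vertex block to a letter with nearest codeword. If the decoded letters violate $(v,g)$, then the input of that tester is at relative distance at least $1/12$ from all accepted inputs. Thus we lose only an absolute factor. There are now finite sets $A$ and $E$, depending only on $L$, such that the variables are indexed by $A\times\F^t$ and the constraints by $E\times\F^t$. The constraint $(e,v)$ joins $(\alpha_e,h_ev)$ to $(\alpha'_e,h'_ev)$, where $\alpha_e,\alpha_e'\in A$ and $h_e,h'_e$ are tree maps.

\emph{Step 4.} Assume $B\ge2|E|$. Repeat the elements of $E$ as evenly as possible until there are $B/2$ of them, which loses at most a factor $2$. Identify their $B$ ends with $\F$. Each end $\iota$ has a type $\alpha\in A$, and we regard $(\iota,v)\in\F^{t+1}$ as a duplicate of $(\alpha,v)$. One new map exchanges $(\iota,h_ev)$ with $(\iota',h'_ev)$, where $\iota,\iota'$ are the ends of $e$, and carries the constraint $(e,v)$. The other $\Delta_0$ maps act only on $\iota$. They form an expander on the ends of each type and carry equality constraints. All $\Delta$ maps are tree maps of $\F^{t+1}$.

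Give each old variable the most frequent value of its duplicates. By expansion, the number of duplicates with another value is at most an absolute constant times the number of violated equalities. Each duplicate occurs in one old constraint. So this step also loses only an absolute factor.

A round therefore turns $\unsat=u$ into at least $\beta'\sqrt L\min(u,1/L)$, where $\beta'>0$ is independent of $L$ and $B$. Fix $L$ with $\beta'\sqrt L\ge2$, and then take any $B\ge2|E|$. An unsatisfiable initial system has $u\ge1/(\Delta B^t)$, so $O(t)$ rounds give $u\ge\delta_0:=1/L$. Each round increases the depth by one, and the final size is polynomial.
\end{proof}

We next pass to equations. An \emph{exact-one system} has a Boolean variable $z(\iota,v)$ for each $(\iota,v)\in\F\times\F^t$, and some of these variables are prescribed to be zero. For each $(\kappa,v')\in\F\times\F^t$ it has the equation
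\begin{equation}\label{eq:exactone}
\sum_{\iota\in I_\kappa}z(\iota,g_{\iota\kappa}^{-1}v')=1 .
\end{equation}
Here $I_\kappa\subset\F$, and a tree map $g_{\iota\kappa}$ is given for every pair $\iota,\kappa\in\F$. Assignments must respect the prescribed zeros.

\begin{lemma}\label{lem:exactone}
There is a rational $\delta\in(0,1]$ such that, for every sufficiently large fixed $B$, it is NP--hard to distinguish satisfiable exact-one systems from those in which every assignment violates at least $\delta B^t$ equations.
\end{lemma}

\begin{proof}
Given a tree system, introduce variables $z(a,v)$ and $z(i,a,a',v)$ for $a,a'\in\Sigma$. Prescribe $z(i,a,a',v)=0$ when $(a,a')\notin R_{i,v}$. Impose, for all values of the free indices,
\[
\sum_az(a,v)=1,\qquad
\sum_{a'}z(i,a,a',v)+\sum_{b\ne a}z(b,v)=1,\qquad
\sum_{a}z(i,a,a',v)+\sum_{b\ne a'}z(b,g_iv)=1 .
\]
There are $|\Sigma|+\Delta|\Sigma|^2$ types of variable and $1+2\Delta|\Sigma|$ types of equation. Adding unused variables and repeating equations brings both numbers to $B$ and gives the form \eqref{eq:exactone}.

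The indicators of a satisfying assignment of the tree system solve all equations. Conversely, wherever the first equation holds, let $a(v)$ be the letter with $z(a(v),v)=1$; elsewhere choose $a(v)$ arbitrarily. Suppose that the first equation holds at $v$ and at $g_iv$, and that the $2|\Sigma|$ equations attached to $(i,v)$ hold. Then $z(i,a(v),a(g_iv),v)=1$, so $(i,v)$ is satisfied. Each failed equation thus accounts for at most $2\Delta$ violated constraints, and any rational $0<\delta\le\delta_0/2$ works.
\end{proof}

From now on $B\ge16d$ is a fixed power of four for which Lemma~\ref{lem:exactone} holds.

\subsection{The Population}

Given an exact-one system of depth $t$, put
\[
w=\max(t,w_0),\qquad r=3w,\qquad \rho=(d-1)r,\qquad n=7d\rho,\qquad m=B^{n+1},
\]
where $w_0$ is a sufficiently large constant. Then $m$ is polynomial in $B^t$, and both $w$ and $n$ have order $\log m$.

\paragraph{Digits.}
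We use the polynomial description of Faure's nets \cite{Fau,Nie}. Identify $\F$ with $\{0,\dots,B-1\}$ so that addition is bitwise exclusive or, and fix distinct $a_1,\dots,a_d\in\F$. Let $\cP_l$ be the space of polynomials in $\F[T]$ of degree less than $l$, and write $T_i=T-a_i$. If $f=\sum_{l\ge1}f_{i,l}T_i^{l-1}$, we call $f_{i,l}$ the $l$th digit of $f$ at $a_i$. For a shift $\sigma\in\F^{d\times n}$, to be chosen in Lemma~\ref{lem:complete}, define
\[
x_i(f)=\sum_{l=1}^n(f_{i,l}+\sigma_{i,l})B^{-l},\qquad \bx(f)=(x_1(f),\dots,x_d(f)),
\]
where the digits are added in $\F$.

A \emph{box of shape} $\bj\in\mathbb N_0^d$ is a product of half-open $B$-adic intervals of lengths $B^{-j_i}$. We write $|\bj|=\sum_ij_i$. If all $j_i\le n$, then $\bx(f)$ and $\bx(f')$ share a box of shape $\bj$ exactly when $\prod_iT_i^{j_i}$ divides $f-f'$. By the Chinese remainder theorem, such a box contains $\bx(f)$ for
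\begin{equation}\label{eq:crt}
\text{exactly $B^{l-|\bj|}$ polynomials $f\in\cP_l$ if $|\bj|\le l$, and at most one if $|\bj|\ge l$.}
\end{equation}
A set of $B^l$ points is a \emph{$(0,l,d)$-net} if every box with $|\bj|=l$ contains exactly one of them.

\paragraph{Three views.}
Define three shapes and three monic polynomials of degree $n$:
\begin{align*}
\bb^0&=(n-2\rho,\,2\rho+r,\,r,\dots,r), & u_0&=T_1^{n-2\rho}\,T_2^{\rho+r}\textstyle\prod_{i\ge3}T_i^r,\\
\bb^1&=(n,\,r,\,r,\dots,r), & u_1&=T_1^{n-\rho}\,T_2^{r}\textstyle\prod_{i\ge3}T_i^r,\\
\bb^2&=(r,\,n,\,r,\dots,r), & u_2&=T_1^{r}\,T_2^{n-\rho}\textstyle\prod_{i\ge3}T_i^r .
\end{align*}
For each \emph{view} $\nu\in\{0,1,2\}$ we have $|\bb^\nu|=n+\rho$ and $\cP_{n+1}=\cP_n\oplus\F u_\nu$. By the Chinese remainder theorem, choose $e\in\cP_n$ with
\[
e\equiv u_0\pmod{T_2^{2\rho+r}},\qquad e\equiv0\pmod{T_i^\rho}\quad(i\ne2).
\]
Choose also a $t$-dimensional subspace $U\subset\cP_n$ such that
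\begin{equation}\label{eq:U}
u_{i,l}=0\quad\text{for all $u\in U$ and all $i$, whenever $l\le3\rho$ or $n-3\rho<l\le n$.}
\end{equation}
This is possible because $n-6d\rho\ge t$.

\paragraph{Copies of the system.}
Take a basis of $U$ with strictly increasing orders of vanishing at $a_2$. These orders exceed $\rho+r$, the order of $e$. Complete $e$ and this basis to a basis of $\cP_n$ using the powers of $T_2$ of the missing orders. Write $s\in\cP_n$ as $(\omega,\iota,v)$, where $\iota$ is the coefficient of $e$, the word $v\in\F^t$ lists the coefficients in $U$ in order, and $\omega$ lists the rest. Each of the $B^{n-t-1}$ values of $\omega$ defines a \emph{copy}, that is, a coset of $\F e\oplus U$. For $h\in\F$, let
\[
\gamma_h(\omega,\iota,v)=(\omega,\ \iota+h,\ g_{\iota,\iota+h}v).
\]
This is a bijection of each copy. When all $n$ coefficients are listed by order of vanishing at $a_2$, it is a tree map. The first $j$ coefficients in that list determine, and are determined by, the residue modulo $T_2^j$. Hence, for all $j\le n$,
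\begin{equation}\label{eq:gamma}
\gamma_hs-s\in he+U,\qquad\qquad
s\equiv s'\ (\mathrm{mod}\ T_2^j)\iff\gamma_hs\equiv\gamma_hs'\ (\mathrm{mod}\ T_2^j).
\end{equation}
In copy $\omega$, we regard the pair $(s,h)$ as an \emph{edge} from the variable $s=(\omega,\iota,v)$ to the equation $\gamma_hs=(\omega,\kappa,v')$. Each variable and each equation meets $B$ edges. The variable occurs in the equation precisely when $\iota\in I_\kappa$.

\paragraph{Candidates.}
For $s\in\cP_n$ and $h,p,q\in\F$, define the point
\[
\X(s,h,p,q)=\big(x_1(s+pu_1),\ x_2(\gamma_hs+qu_2),\ x_3(s),\dots,x_d(s)\big)
\]
and the polynomials
\[
f_0=s+hu_0,\qquad f_1=s+pu_1,\qquad f_2=\gamma_hs+qu_2 .
\]
The \emph{labels} of this candidate are $(0,f_0)$, $(1,f_1)$ and $(2,f_2)$. The key property is that
\begin{equation}\label{eq:view}
\X(s,h,p,q)\text{ and }\bx(f_\nu)\text{ lie in the same box of shape }\bb^\nu\qquad(\nu=0,1,2).
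\end{equation}
For $\nu=1,2$, coordinate $\nu$ agrees exactly. The other coordinates agree to $r$ digits, because every $T_i^r$ divides $u_1$, $u_2$, $e$ and all elements of $U$. For $\nu=0$, the differences to be checked are $pu_1-hu_0$ in coordinate $1$, an element of $h(e-u_0)+qu_2+U$ in coordinate $2$, and $hu_0$ in coordinates $i\ge3$. They are divisible by $T_1^{n-2\rho}$, $T_2^{2\rho+r}$ and $T_i^r$, respectively.

By \eqref{eq:crt} and \eqref{eq:view}, a candidate point determines its labels, and therefore $(s,h,p,q)$. So the $B^2m$ candidates are distinct. Each of the $3m$ labels in $\{0,1,2\}\times\cP_{n+1}$ belongs to $B^2$ candidates. We assign both the candidate $\X(s,h,p,q)$ and the label $(\nu,s+hu_\nu)$ to the copy of $s$. A candidate and its three labels then belong to the same copy.

At most half of the copies, chosen in Lemma~\ref{lem:near}, will be \emph{frozen}. Fix a permutation $h\mapsto h^+$ of $\F$ that is a single cycle. The population $P_N$ consists of the following candidates for each edge $(s,h)$.
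\begin{itemize}
\item In a frozen copy, it contains only $\X(s,h,h,h)$.
\item In any other copy, it contains candidates for each value $z\in\{0,1\}$ that the variable $s$ is allowed to take. We set $p=h$ if $z=0$ and $p=h^+$ if $z=1$. We set $q=0$ if $z=1$ and the variable $s$ occurs in the equation $\gamma_hs$. Otherwise we include every $q\ne0$.
\end{itemize}

\subsection{Exact Covers Have Small Discrepancy}

An \emph{exact cover} is a set of $m$ candidates that uses every label once. One example is $P^\circ=\{\X(s,h,h,h):s\in\cP_n,\ h\in\F\}$, which need not lie in $P_N$.

\begin{lemma}\label{lem:complete}
One can find in polynomial time a shift $\sigma$ for which every exact cover $P_m$ satisfies $\|\mu_{P_m}\|_*\lesssim n^{(d-1)/2}$.
\end{lemma}

\begin{proof}
We first treat $P^\circ$ by the standard Walsh analysis of digital shifts \cite{DP}. Fix $h\in\F$. By \eqref{eq:gamma}, prescribing the first $j_i$ digits of coordinate $i$ of $\X(s,h,h,h)$ amounts to prescribing $s$ modulo $T_i^{j_i}$. Thus $P^\circ$ is a union of $B$ sets that are $(0,n,d)$-nets.

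Let $P$ be one of these nets for $\sigma=0$. For $\bh\in\mathbb N_0^d$, let $\wal_{\bh}$ be the dyadic Walsh function in Paley order, and put $S(\bh)=\sum_{\X\in P}\wal_{\bh}(\X)$. Say that $\bh$ has level $\bj$ if each $j_i$ is least with $h_i<B^{j_i}$. In that case $\wal_{\bh}$ is constant on boxes of shape $\bj$, and $|\int_{[0,\by]}\wal_{\bh}|\lesssim B^{-|\bj|}$. The net property gives $S(\bh)=0$ if $0<|\bj|\le n$. If $|\bj|>n$, no two points share a box of shape $\bj$, so orthogonality gives
\[
\sum_{\bh:\ h_i<B^{j_i}\ \forall i}S(\bh)^2=B^{|\bj|+n}.
\]
Let $\tilde\sigma$ be uniform in $[0,1)^d$ and let $\oplus$ denote bitwise exclusive or. Parseval's identity yields, for every $\by\in[0,1]^d$,
\[
\E\,\mu_{P\oplus\tilde\sigma}([0,\by])^2
=\sum_{\bh\ne0}\Big(\int_{[0,\by]}\wal_{\bh}\Big)^2S(\bh)^2
\lesssim\sum_{|\bj|>n}B^{n-|\bj|}\lesssim n^{d-1}.
\]
Truncating $\tilde\sigma$ to $n$ base-$B$ digits keeps each coordinate of each point in its interval of length $B^{-n}$. It therefore changes the number of points of the net in $[0,\by]$ by at most $d$. Summing over the $B$ nets, we get $\E\|\mu_{P^\circ}\|_*^2\lesssim n^{d-1}$ for uniform $\sigma\in\F^{d\times n}$. There are at most $m^d$ shifts, and $\|\mu_{P^\circ}\|_*^2$ can be computed exactly from $k_*$. Choose the best shift.

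Now let $P_m$ be any exact cover. It has one candidate on each edge. The values of $p$ at each variable form a permutation of $\F$, and so do the values of $q$ at each equation. We transform $P_m$ into $P^\circ$ by first resetting every $p$ to $h$ and then every $q$ to $h$.

In stage $\nu\in\{1,2\}$, the points fall into groups of size $B$ indexed by $s\in\cP_n$: by their variable if $\nu=1$, and by their equation if $\nu=2$. The stage permutes coordinate $\nu$ within each group and fixes the other coordinates. In the group of $s$, coordinate $\nu$ agrees with $x_\nu(s)$ to $n-\rho$ digits, and each coordinate $i\ne\nu$ agrees with $x_i(s)$ to $\rho$ digits.

The number of points of a group in $[0,\by]$ can change only if the test $x_\nu\le y_\nu$ splits the group and some test $x_i\le y_i$ with $i\ne\nu$ also splits it. Then $y_\nu$ agrees with $x_\nu(s)$ to $n-\rho$ digits and $y_i$ agrees with $x_i(s)$ to $\rho$ digits. By \eqref{eq:crt}, for each $i$ this holds for at most one $s$. Consequently
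\[
|\mu_{P_m}([0,\by])-\mu_{P^\circ}([0,\by])|\le2(d-1)B\qquad\text{for all }\by,
\]
and the lemma follows.
\end{proof}

\subsection{Small Discrepancy Forces a Near Cover}

Fix $\sigma$ as in Lemma~\ref{lem:complete}. Fix also a view $\nu$, and write $\bb=\bb^\nu$. Its \emph{long coordinate} is $i_*=1$ for $\nu=0,1$ and $i_*=2$ for $\nu=2$. Thus $b_{i_*}\ge n-2\rho$, while $r\le b_i\le3\rho$ for $i\ne i_*$. For an integer $1\le\ell\le w$, let $\mathcal J$ be the set of shapes $\bj$ with
\[
|\bj|=n+1-\ell,\qquad w<b_i-j_i\le2w\quad(i\ne i_*).
\]
There are $J:=w^{d-1}$ such shapes. Since $b_{i_*}-j_{i_*}=\rho+\ell-1-\sum_{i\ne i_*}(b_i-j_i)$ lies in $[w,\rho]$, they satisfy
\begin{equation}\label{eq:margin}
0\le j_i\le b_i-w\quad\text{for all }i,\qquad j_{i_*}\ge n-3\rho .
\end{equation}
Let $\mathcal R$ be the set of boxes with shape in $\mathcal J$. It has $Jm/B^\ell$ members, each of volume $B^\ell/m$. Let $\xi(f)$ be $\bx(f)$ with coordinate $i$ truncated to $b_i$ digits, and define the Gram matrix
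\[
G(f,f')=\sum_{R\in\mathcal R}\varphi_R(\xi(f))\,\varphi_R(\xi(f')),\qquad f,f'\in\cP_{n+1}.
\]

\begin{lemma}\label{lem:gram}
There is a complement $Y$ of $U$ in $\cP_{n+1}$, computable in polynomial time, such that $G$ is block diagonal with respect to the cosets $Y+u$, $u\in U$. Under translation by $u$, all the blocks equal one matrix $G_Y$. With $c_0=\frac14(2/B)^{2d}$, the fraction of eigenvalues of $G_Y$ below $c_0J$ is $O(B^\ell/J+1/w)$.
\end{lemma}

\begin{proof}
Let $Z$ be the space of multiples of $T_{i_*}^{n-3\rho}$ in $\cP_{n+1}$. By \eqref{eq:U}, $Z\cap U=\{0\}$, so we can choose a complement $Y\supset Z$ of $U$. By \eqref{eq:margin}, $G(f,f')=0$ unless $f-f'\in Z$, which gives the block structure. Whether $\xi(f)$ and $\xi(f')$ share a box of shape $\bj$ depends only on $f-f'$. The value at $\xi(f)$ of the tent of the box containing it depends only on the digits in positions $j_i+1,\dots,b_i$ of each coordinate $i$. By \eqref{eq:U} and \eqref{eq:margin}, adding $u\in U$ does not alter these digits. Hence $G(f+u,f'+u)=G(f,f')$. It now suffices to bound the fraction of small eigenvalues of $G$.

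\emph{Diagonal entries.} Call a digit extreme if it is $0$ or $B-1$. If, for every $i$, digit $j_i+1$ of $\xi_i(f)$ is not extreme, then the shape $\bj$ contributes at least $4c_0$ to $G(f,f)$. At most $2(d-1)w$ positions $(i,j_i+1)$ arise from $\mathcal J$, and each arises from at most $J/w$ shapes.

For uniform $f\in\cP_{n+1}$, the digits within any one coordinate are independent and uniform. So the number of extreme digits in these positions has mean at most $4(d-1)w/B\le w/4$. It is a sum of $d$ variables of variance $O(w)$, so its variance is $O(w)$. By Chebyshev's inequality, it exceeds $w/2$ for only $O(m/w)$ polynomials $f$. For all other $f$, at least $J/2$ shapes contribute $4c_0$, and $G(f,f)\ge2c_0J$.

\emph{Off-diagonal entries.} The entry $G(f,f')$ is nonnegative, and is at most the number of shapes in $\mathcal J$ for which the two points share a box. Sharing boxes of shapes $\bj$ and $\bj'$ means sharing a box whose shape is their coordinatewise maximum. That shape has size $n+1-\ell+\|\bj-\bj'\|_1/2$. By \eqref{eq:crt},
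\[
\sum_{f'\ne f}G(f,f')^2\le\sum_{\bj,\bj'\in\mathcal J}B^{\ell-\|\bj-\bj'\|_1/2}\lesssim JB^\ell .
\]
The off-diagonal part of $G$ thus has squared Frobenius norm $O(mJB^\ell)$. So it has $O(mB^\ell/J)$ eigenvalues below $-c_0J$. Together with the diagonal estimate, this shows that the quadratic form of $G$ is at least $c_0J\|\cdot\|_2^2$ on a subspace of codimension $O(mB^\ell/J+m/w)$. The min--max principle finishes the proof.
\end{proof}

The few small eigenvalues might still permit subsets of low discrepancy that are far from exact covers. The frozen copies exclude these. We choose them by a one-sided form of the barrier method of Batson, Spielman and Srivastava \cite{BSS}.

\begin{lemma}\label{lem:barrier}
Fix rationals $0<\eta\le1/8$ and $0<\theta\le1$, and put $\varepsilon=\eta^2\theta/4$. Let $Q$ be a rational positive semidefinite matrix of order $M\ge1/\varepsilon$ with at most $\varepsilon M$ eigenvalues below $1$. One can find in polynomial time a set $S$ of at most $\theta M$ indices such that every $\chi\in\mathbb R^M$ with values in $\{0,1\}$ on $S$ satisfies
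\[
\sum_{i=1}^M\chi_i(\chi_i-1)\le2\eta M+\frac8{\eta\theta}(\chi-\one)^\top Q(\chi-\one).
\]
\end{lemma}

\begin{proof}
Let $Q'=Q-Q\one\one^\top Q/(\one^\top Q\one)$, or $Q'=Q$ if $Q\one=0$. Then $0\preceq Q'\preceq Q$ and $Q'\one=0$. By interlacing, $Q'$ has at most $2\varepsilon M$ eigenvalues below $1$. Hence $A_0=(2/\eta)Q'+\eta\theta I$ satisfies
\[
\Tr A_0^{-1}\le\frac{2\varepsilon M}{\eta\theta}+\frac{\eta M}2=\eta M .
\]
Put $\alpha=1/((1+2\eta)M)$. Suppose that $A\succ0$ and $\Tr A^{-1}\le\eta M$. Then $A\succeq2\alpha I$, so $H=A-\alpha I$ is positive definite and
\[
\Tr H^{-1}\le2\eta M,\qquad \Tr H^{-1}-\Tr A^{-1}\le\alpha\Tr H^{-2}.
\]
By averaging, some index $i$ satisfies
\[
\frac{(H^{-2})_{ii}}{1+(H^{-1})_{ii}}\ge\frac{\Tr H^{-2}}{M+\Tr H^{-1}}\ge\alpha\Tr H^{-2}.
\]
By the Sherman--Morrison formula, adding $1$ to $H_{ii}$ decreases $\Tr H^{-1}$ by the left side. The resulting matrix is therefore positive definite, and the trace of its inverse is at most $\eta M$.

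Starting from $A_0$, perform this step $K=\lfloor\theta M\rfloor\ge\theta M/2$ times, and let $S$ be the set of indices used. Every matrix involved is $A_0$ plus an integer diagonal matrix minus a multiple of $\alpha I$, so the computation is exact and takes polynomial time.

Let $\psi=2\chi-\one$ and $W=(\chi-\one)^\top Q(\chi-\one)$. Then $\psi_i^2=1$ on $S$ and $\psi^\top Q'\psi\le4W$. Positivity of the last matrix gives
\[
K+\frac{8W}\eta\ge(K\alpha-\eta\theta)\|\psi\|_2^2\ge\frac KM(1-4\eta)\|\psi\|_2^2 .
\]
Thus $\|\psi\|_2^2\le(1+8\eta)M+32W/(\eta\theta)$. The claim follows from $4\chi_i(\chi_i-1)=\psi_i^2-1$.
\end{proof}

A \emph{defect} of a subset $P_m\subset P_N$ is a label that it does not use exactly once. Fix
\[
\eta=\frac{\delta}{24B^3},\qquad\theta=\frac1{6B^2},\qquad\varepsilon=\frac{\eta^2\theta}4 .
\]

\begin{lemma}\label{lem:near}
If $w_0$ is large enough, one can choose in polynomial time at most half of the copies to be frozen, so that the number of defects of every $m$-point subset $P_m\subset P_N$ is at most
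\[
6\eta m+O\!\left(m\,\frac{\|\mu_{P_m}\|_k^2+J(\log w)^{2d-2}}{J^2}\right).
\]
\end{lemma}

\begin{proof}
Let $C_1\ge1$ be the implied constant in Lemma~\ref{lem:gram}, and take the largest $\ell$ with $C_1B^\ell/J\le\varepsilon/2$. For large $w_0$ we have $1\le\ell\le w$, $\ell\lesssim\log w$ and $B^\ell\gtrsim J$. Moreover, in each view $\nu$, Lemma~\ref{lem:barrier} applies to $Q=G_Y/(c_0J)$ with $M=B^{n+1-t}$. It gives a set $S_\nu\subset Y$. Freeze the copies of the labels $(\nu,f)$ with $f\in S_\nu$, for all three views. This freezes at most $3\theta M=B^{n-t-1}/2$ copies.

Fix $P_m$ and a view $\nu$. Let $\chi(f)\le B^2$ be the number of points of $P_m$ with label $(\nu,f)$. A label of a frozen copy belongs to just one point of $P_N$, and adding $u\in U$ does not change the copy. So $\chi$ takes values in $\{0,1\}$ on $S_\nu+U$. Applying Lemma~\ref{lem:barrier} on every block and summing gives
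\begin{equation}\label{eq:collisions}
\sum_f\chi(f)(\chi(f)-1)\le2\eta m+O\big(J^{-1}(\chi-\one)^\top G(\chi-\one)\big).
\end{equation}

We now compare the quadratic form with the discrepancy. Let $R\in\mathcal R$. By \eqref{eq:view} and \eqref{eq:margin}, a point with label $(\nu,f)$ lies in $R$ exactly when $\xi(f)$ does, and their values of $\varphi_R$ differ by at most $2dB^{-w}$. At most $B^{\ell+2}$ points of $P_m$ lie in $R$, so
\[
\sum_{\X\in P_m}\varphi_R(\X)=\sum_f\chi(f)\varphi_R(\xi(f))+O(1).
\]
By \eqref{eq:crt} and \eqref{eq:margin}, the points $\xi(f)$ in $R$ form a $(0,\ell,d)$-net after rescaling $R$ to the unit cube. Such a net has $L_\infty$ star discrepancy $O(\ell^{d-1}B^{-\ell})$ \cite[Chapter 4]{Nie}. The rescaled tent is a fixed function of bounded Hardy--Krause variation, so the Koksma--Hlawka inequality gives
\[
\sum_f\varphi_R(\xi(f))=m\int\varphi_R\,\mathrm d\lambda+O(\ell^{d-1}).
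\]
Subtract these identities, square, multiply by $\lambda(R)=B^\ell/m$, and sum over $\mathcal R$. The boxes are dyadic, so \eqref{eq:sandwich} yields
\begin{equation}\label{eq:energy}
\frac{B^\ell}m(\chi-\one)^\top G(\chi-\one)\lesssim\|\mu_{P_m}\|_k^2+J\ell^{2d-2}.
\end{equation}

Finally, $\sum_f\chi(f)=m=|\cP_{n+1}|$, so the number of unused labels in this view is $\sum_f(\chi(f)-1)_+$. The number of defects in the view is at most twice this sum, and hence at most $\sum_f\chi(f)(\chi(f)-1)$. Combine \eqref{eq:collisions} and \eqref{eq:energy} with $B^\ell\gtrsim J$, and sum over the three views.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\begin{proof}
We reduce from Lemma~\ref{lem:exactone}. Choose $\sigma$ by Lemma~\ref{lem:complete}, and then the frozen copies by Lemma~\ref{lem:near}. This constructs $P_N$ in deterministic polynomial time. It has $N\le B^2m$ points, and each coordinate has $n$ digits in base $B$.

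\emph{Suppose that the system is satisfiable.} In frozen copies select all available points. In every other copy, give each edge the value of its variable in a satisfying assignment. The values of $p$ at a variable are then either all $h$ or all $h^+$, so they exhaust $\F$. At each equation exactly one edge requires $q=0$, and we give the other $B-1$ edges distinct nonzero values of $q$. The result is an exact cover contained in $P_N$. By Lemma~\ref{lem:complete} and \eqref{eq:sandwich}, $m\cdot\OPT\lesssim(\log m)^{(d-1)/2}$.

\emph{Suppose that every assignment violates at least $\delta B^t$ equations.} Let $P_m\subset P_N$ be any $m$-point subset, and consider a copy that is not frozen. Call a variable $s$ \emph{clean} if none of the labels $(0,s+hu_0)$ and $(1,s+hu_1)$, $h\in\F$, is a defect.

Each edge of a clean variable carries exactly one selected point, which specifies a value $z$. If the edge $(s,h)$ has value $1$ and the edge $(s,h^+)$ has value $0$, then the label $(1,s+h^+u_1)$ is used twice. Since $h\mapsto h^+$ is a single cycle, all edges of a clean variable have the same value. Assign this value to the variable, and assign $0$ to the variables that are not clean. This respects the prescribed zeros.

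Consider an equation $s'$ whose $B$ adjacent variables are clean. Its left side in \eqref{eq:exactone} counts the selected points on its edges with $q=0$, which are exactly the selected points with label $(2,s')$. So the equation holds unless that label is a defect. Every violated equation is thus charged to a defect, and each defect is charged at most $B$ times. Hence the copy has at least $\delta B^{t-1}$ defects.

At least $B^{n-t-1}/2$ copies are not frozen, so $P_m$ has at least $\delta m/(2B^3)=12\eta m$ defects. Lemma~\ref{lem:near} now gives
\[
\|\mu_{P_m}\|_k^2+J(\log w)^{2d-2}\gtrsim J^2 .
\]
Since $J=w^{d-1}$ and $d\ge2$, the second term on the left can be absorbed when $w_0$ is large. Therefore $mD_2^k(P_m)\gtrsim w^{d-1}\gtrsim(\log m)^{d-1}$.

For large $w_0$, the two bounds are separated by a rational threshold with $O(\log m)$ bits. The remaining assertions follow.
\end{proof}

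\section{Subset Selection via Convex Relaxation}\label{sec:alg}

We now show that the factor in Theorem~\ref{thm:hard} has the right order. Here we assume that $k(\bx,\by)$ and $\int k(\bx,\cdot)\,\mathrm d\lambda$ can be evaluated at rational points to $b$ bits in time polynomial in $b$ and the input size. This holds for all the kernels in the Introduction, with rational weights.

\begin{theorem}\label{thm:alg}
Fix $d\ge2$ and such a kernel $k$ of $L_2$ type. There is a randomized polynomial-time algorithm that returns an $m$-point subset $P_m\subset P_N$ with
\[
\E\,D_2^k(P_m)\le\OPT+O\!\left(\frac{(\log m)^{d-1}}m\right)\lesssim(\log m)^{(d-1)/2}\,\OPT .
\]
\end{theorem}

The tools are known. We use the bitwise rounding of Lov\'asz, Spencer and Vesztergombi \cite{LSV}, Nikolov's reduction from boxes to prefix sums \cite{Nik}, and Aden-Ali's algorithm for balancing prefix sums \cite{AA}. Wengiel \cite[Section 8.2]{Wen} combined the last two for Tusn\'ady's problem.

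\subsection{Balancing Prefix Sums}

The next lemma is a weak form of Aden-Ali's theorem, which builds on \cite{LSS}. For completeness we prove it using his idea of coupling three walks that preserve the Gaussian measure.

\begin{lemma}\label{lem:prefix}
Given vectors $v_1,\dots,v_M$ of Euclidean norm at most $1$, one can sample signs $\epsilon_1,\dots,\epsilon_M$ in polynomial time so that $\E\langle u,\sum_{i\le l}\epsilon_iv_i\rangle^2\le37\|u\|_2^2$ for every $l$ and every vector $u$.
\end{lemma}

\begin{proof}
Start three walks $W_1,W_2,W_3$ at standard Gaussian vectors, and let $\phi$ be the Gaussian density. When $v$ is processed, walk $i$ moves by $\pm v$ with probabilities $a_i^\pm=\frac13\min(1,\phi(W_i\pm v)/\phi(W_i))$, and otherwise stays. This is a Metropolis step, so each walk remains standard Gaussian however the three are coupled. The two density ratios sum to at least $2\exp(-1/2)>1$. Hence $\pi_i:=a_i^++a_i^--\frac13$ satisfies $0\le\pi_i\le\min(a_i^+,a_i^-)$. Put $b_i^\pm=a_i^\pm-\pi_i/2$, so that $b_i^++b_i^-=\frac13$.

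For each $i$, with probability $\pi_i/2$, move all three walks as follows. Each walk $j\ne i$ picks its sign with probabilities $3b_j^\pm$, and walk $i$ moves opposite to the first of these two. These three disjoint cases move walk $j$ by $\pm v$ with total probability at most $\pi_j/2+\frac13\cdot3b_j^\pm=a_j^\pm$. Use the remainders of the six probabilities $a_j^\pm$ for moves of a single walk. The remainders sum to $1-\sum_i\pi_i/2$, so this defines a coupling.

In every case $W_1+W_2+W_3$ changes by $\pm v$, and we output that sign. Each signed prefix sum is then a sum of six standard Gaussian vectors, and Minkowski's inequality gives the bound with constant $36$. All transition probabilities are Lipschitz in the states. Polynomially many bits of precision therefore reproduce the law of the signs within total variation distance $M^{-2}$, which increases the constant by at most $1$.
\end{proof}

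\subsection{Rounding the Relaxation}

\begin{algorithm}[ht]
\caption{Relax and Round for Low-Discrepancy Subset Selection}\label{alg}
\begin{algorithmic}[1]
\State Find $z\in[0,1]^N$ with $\sum_iz_i=m$ and $\|\sum_iz_i\delta_{\X_i}-m\lambda\|_k\le m\cdot\OPT+1$.
\State Round each $z_i$ down to a multiple of $2^{-b}$, where $b=\lceil\log_2N\rceil$.
\State Put $L=\lceil2\log_2m\rceil$, and round each $\X_i$ down to $\tilde\X_i\in\{0,2^{-L},\dots,1-2^{-L}\}^d$.
\For{$l=b,b-1,\dots,1$}
\State Sign the indices with $2^lz_i$ odd as in \eqref{eq:signs}, and replace these $z_i$ by $z_i+2^{-l}\epsilon_i$.
\EndFor
\State Flip as few entries of $z$ as needed to make $\sum_iz_i=m$, and return $\{\X_i:z_i=1\}$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We analyze Algorithm~\ref{alg}. Line 1 minimizes a convex quadratic function to additive accuracy $1$, which takes polynomial time \cite{GLS}. Since $\|\delta_{\X}\|_*\le2^{d/2}$, line 2 changes the measure $\sum_iz_i\delta_{\X_i}$ by $O(1)$ in $\|\cdot\|_*$, and changes its mass by at most $1$.

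To sign a set $I$ of indices, order it by the last coordinate of $\tilde\X_i$. Consider the polynomially many dyadic boxes in the first $d-1$ coordinates with all sides at least $2^{-L}$. Let $v_i$ be the indicator vector of those that contain the projection of $\tilde\X_i$. It has $(L+1)^{d-1}$ ones. On the grid, an anchored box in these coordinates is a disjoint union of at most $(L+1)^{d-1}$ such boxes. So the signed count in $[0,\by]$ is the inner product of a prefix sum of the $\epsilon_iv_i$ with a vector of squared norm at most $(L+1)^{d-1}$. After rescaling, Lemma~\ref{lem:prefix} gives signs with
\begin{equation}\label{eq:signs}
\E\Big(\sum_{i\in I:\ \tilde\X_i\in[0,\by]}\epsilon_i\Big)^2\lesssim L^{2d-2}\qquad\text{for every }\by\in[0,1]^d .
\end{equation}

The loop keeps $z$ in $[0,1]^N$ and makes it integral. Let $\mu$ be the total change in $\sum_iz_i\delta_{\tilde\X_i}$ during the loop. Apply \eqref{eq:signs} conditionally in each iteration. Minkowski's inequality and $\sum_l2^{-l}\le1$ give $\E\,\mu([0,\by])^2\lesssim L^{2d-2}$, so $\E\|\mu\|_*\lesssim L^{d-1}$. Taking $\by=(1,\dots,1)$ shows that the last line flips $O(L^{d-1})$ entries in expectation, each at a cost of $O(1)$.

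Finally, $\|\delta_{\X_i}-\delta_{\tilde\X_i}\|_*\lesssim2^{-L/2}\le1/m$. We pass to the grid before the loop and back after the last line. Both times the total mass is at most $m$, so the cost is $O(1)$. The triangle inequality and \eqref{eq:sandwich} prove the first bound.

The second bound follows from Roth's inequality $m\cdot\OPT\gtrsim(\log m)^{(d-1)/2}$, which for our kernels is a consequence of \eqref{eq:sandwich}. Choose $l$ with $2m\le2^l<4m$. There are $\gtrsim(\log m)^{d-1}$ partitions of the cube into translates of a dyadic box of volume $2^{-l}$. Any $m$-point set misses at least $m$ boxes of each partition, and each missed box contributes $2^{-l}(m2^{-l-d})^2\gtrsim1/m$ to the left side of \eqref{eq:sandwich}.
\end{proof}

\section{Discussion}

For the classical $L_2$ discrepancies in fixed dimension $d\ge2$, the best approximation ratio achievable for subset selection in randomized polynomial time has order $(\log m)^{(d-1)/2}$, unless $\mathrm{NP}=\mathrm{RP}$. The lower bound for deterministic algorithms needs only $\mathrm P\ne\mathrm{NP}$. The condition $d\ge2$ cannot be dropped. For the star kernel in dimension one, the squared discrepancy of $x_1<\dots<x_m$ is $\frac1{12m^2}+\frac1m\sum_i\big(x_i-\frac{2i-1}{2m}\big)^2$, which dynamic programming minimizes exactly.

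These are asymptotic worst-case results, and the constants in the reduction are far too large to say anything about heuristics on small designs. Three questions remain open here: whether the algorithm can be derandomized, what the threshold is for the $L_\infty$ star discrepancy in fixed dimension, and what happens for smooth kernels such as the Gaussian, which are not of $L_2$ type.

\begin{thebibliography}{99}\small
\bibitem{AA} I.~Aden-Ali. Optimal online discrepancy minimization in linear time. arXiv:2607.04388 (2026).
\bibitem{Aro} N.~Aronszajn. Theory of reproducing kernels. \emph{Trans. Amer. Math. Soc.} 68, 337--404 (1950).
\bibitem{BSS} J.~Batson, D.~A.~Spielman, N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 1704--1721 (2012).
\bibitem{CNN} M.~Charikar, A.~Newman, A.~Nikolov. Tight hardness results for minimizing discrepancy. \emph{Proc. SODA} (2011).
\bibitem{CCDK} D.~Chen, F.~Cl\'ement, C.~Doerr, N.~Kirk. Optimizing kernel discrepancies via subset selection. arXiv:2511.02706 (2025).
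\bibitem{Cle} F.~Cl\'ement. \emph{An Optimization Perspective on the Construction of Low-Discrepancy Point Sets}. PhD thesis, Sorbonne Universit\'e (2024).
\bibitem{CDP} F.~Cl\'ement, C.~Doerr, L.~Paquete. Star discrepancy subset selection: problem formulation and efficient approaches for low dimensions. \emph{J. Complexity} 70, 101645 (2022).
\bibitem{DP} J.~Dick, F.~Pillichshammer. \emph{Digital Nets and Sequences}. Cambridge University Press (2010).
\bibitem{Din} I.~Dinur. The PCP theorem by gap amplification. \emph{J. ACM} 54(3), article 12 (2007).
\bibitem{DM} I.~Dinur, O.~Meir. Derandomized parallel repetition via structured PCPs. arXiv:1002.1606 (2010).
\bibitem{Emm} M.~Emmerich. Riesz energy subset selection in the Euclidean plane is NP-hard: a reduction from the Ising model on planar cubic graphs. arXiv:2608.23506 (2026).
\bibitem{Fau} H.~Faure. Discr\'epance de suites associ\'ees \`a un syst\`eme de num\'eration (en dimension $s$). \emph{Acta Arith.} 41, 337--351 (1982).
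\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer (1988).
\bibitem{Hic} F.~J.~Hickernell. A generalized discrepancy and quadrature error bound. \emph{Math. Comp.} 67, 299--322 (1998).
\bibitem{HLW} S.~Hoory, N.~Linial, A.~Wigderson. Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.} 43, 439--561 (2006).
\bibitem{JKPV} S.~Joshi, R.~V.~Kommaraju, J.~M.~Phillips, S.~Venkatasubramanian. Comparing distributions and shapes using the kernel distance. arXiv:1001.0591 (2010).
\bibitem{Kirk} N.~Kirk. A Bayesian approach to low-discrepancy subset selection. arXiv:2602.14607 (2026).
\bibitem{LSS} Y.~P.~Liu, A.~Sah, M.~Sawhney. A Gaussian fixed point random walk. \emph{Proc. ITCS} (2022).
\bibitem{LSV} L.~Lov\'asz, J.~Spencer, K.~Vesztergombi. Discrepancy of set-systems and matrices. \emph{European J. Combin.} 7, 151--160 (1986).
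\bibitem{MNT} J.~Matou\v sek, A.~Nikolov, K.~Talwar. Factorization norms and hereditary discrepancy. \emph{Int. Math. Res. Not.} (2020); arXiv:1408.1376.
\bibitem{Nie} H.~Niederreiter. \emph{Random Number Generation and Quasi-Monte Carlo Methods}. SIAM (1992).
\bibitem{Nik} A.~Nikolov. Tighter bounds for the discrepancy of boxes and polytopes. \emph{Mathematika} 63, 1091--1113 (2017).
\bibitem{Owen} A.~B.~Owen. Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. In \emph{Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing}, 299--317. Springer (1995).
\bibitem{Roth} K.~F.~Roth. On irregularities of distribution. \emph{Mathematika} 1, 73--79 (1954).
\bibitem{Wen} N.~Wengiel. Resolving Tusn\'ady's problem. arXiv:2611.06998 (2026).
\end{thebibliography}

\end{document}
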